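# Tight PAC-Bayes Certificates for Conformal Predictors with Priors Learned on the Calibration Set

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes theory can certify the coverage and efficiency of a conformal predictor whose score is tuned on its own calibration data. The certificates of Sharma et al. (2023) require a prior that has not seen those data, and their efficiency bound requires a loss that is Lipschitz in the threshold. We determine how far these requirements can be relaxed. Suppose the prior is built from $T$ adaptively chosen calibration thresholds, all computed on the same $N$ examples. We prove that the PAC-Bayes-kl certificate remains valid for every bounded loss after adding a term of order

$$\sqrt{\frac{T}{N}\cdot\frac{\log N}{\log\big(2+N/(T\log N)\big)}}.$$

We construct predictors that attain this order, up to the trivial cap of one, for both coverage and efficiency. The logarithm in sample compression bounds is therefore unnecessary for $T\le N^{0.99}$ and is needed in full at $T\approx N/\log N$. The upper bound allows the learner to see the examples that attain the thresholds. It also covers weighted quantiles and quantile regression, with arbitrary real weights and features.

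## 1 Introduction

Inductive conformal prediction (ICP) turns a score function into prediction sets by thresholding it at an empirical quantile. Sharma et al. (2023) showed that one sample can serve both to learn the score and to set the threshold, at a price measured by the KL divergence from a prior. They identify the need for a good prior as a main limitation. To obtain one, they set aside part of the calibration data, which is the kind of split their method was designed to avoid.

Their efficiency bound meets a related obstacle. The threshold depends on the whole sample, and they control this dependence through boundedness and Lipschitz assumptions.

Both obstacles lead to the same question: *how much can one overfit a sample by calibrating on it?* One threshold must be paid for in the efficiency bound. Many must be paid for if the prior is tuned by repeatedly calibrating candidate scores. We answer the question up to constant factors.

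**Contributions.**

1. We prove a certificate for any bounded loss, with a prior that may depend on $T$ adaptive calibrations of the sample (Theorem 1). It keeps the usual kl form and the coefficient one on the KL divergence.
2. We prove a matching lower bound for the additional term (Theorem 2). The construction uses only the numerical values of ordinary ICP thresholds.
3. We apply the certificate to conformal training, weighted quantiles and quantile regression (Section 5). In particular, every bounded loss generalizes at rate $\sqrt{d/N}$ after a nondegenerate quantile regression on $d\le N^{0.99}$ features, however irregularly it depends on the fitted coefficients.

## 2 Background: Certificates for Inductive Conformal Prediction

Let $z_i=(x_i,y_i)$, $i\le N$, be i.i.d. from a distribution $\mathcal D$ on a standard Borel space $\mathcal Z$, with $N\ge6$. Parameter spaces are standard Borel, all maps are measurable, and logarithms are natural.

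Fix $\hat\alpha\in(0,1)$ with $k=\lfloor(N+1)\hat\alpha\rfloor\ge1$. For a score $s(z;\theta)$, the ICP threshold $\tau^*(\theta)$ is the $k$-th largest calibration score. The prediction set at $x$ is $\{y:s(x,y;\theta)\le\tau^*(\theta)\}$. For a loss $\ell(\theta,\tau,z)\in[0,1]$ and a distribution $Q$ over parameters, define

$$\mathcal L(Q)=\mathbb E_{\theta\sim Q}\,\mathbb E_{z\sim\mathcal D}\,\ell(\theta,\tau^*(\theta),z),\qquad \hat{\mathcal L}(Q)=\mathbb E_{\theta\sim Q}\,\frac1N\sum_{i=1}^N\ell(\theta,\tau^*(\theta),z_i).$$

The loss $\mathbf 1\{s(z;\theta)>\tau\}$ gives the miscoverage $\mathcal L_{\rm cov}$, for which $\hat{\mathcal L}_{\rm cov}\le(k-1)/N\le\hat\alpha$. A measure of the size of the prediction set gives the efficiency $\mathcal L_{\rm eff}$.

Write $\mathrm{kl}$ for the Bernoulli relative entropy and $\mathrm{kl}^{-1}(a,b)=\sup\{p:\mathrm{kl}(a\|p)\le b\}$. For a data-independent prior $P$, Sharma et al. give two bounds, each holding for all $Q$ with probability $1-\delta$:

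$$\mathrm{kl}\Big(\tfrac{k-1}{N-1}\,\Big\|\,\mathcal L_{\rm cov}(Q)\Big)\le\frac{\mathrm{KL}(Q\|P)+\log(B(N)/\delta)}{N-1},\tag{1}$$

$$\mathcal L_{\rm eff}(Q)\le\hat{\mathcal L}_{\rm eff}(Q)+\frac{2\beta L_\tau}{\sqrt N}+\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2N/\delta)}{2(N-1)}}.\tag{2}$$

Here $\beta$ bounds the score and $L_\tau$ is a Lipschitz constant in $\tau$. The factor $B(N)$ is the maximum of the $\mathrm{Beta}(k,N+1-k)$ density, and is $O(\sqrt N)$ for fixed $\hat\alpha$.

## 3 Related Work

**Learning and selecting scores.** Stutz et al. (2022) train a score by differentiating through its threshold, and then recalibrate on fresh data. Yang and Kuchibhotla (2021), Bai et al. (2022) and Wu et al. (2026) give same-data guarantees for selection from a fixed family. Yang et al. (2026) study reuse of calibration units under recursive selection, where adaptively fitted scores can lose ranks. We leave the family unrestricted and count the accesses to the sample instead.

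**Sample compression.** A threshold is determined by one example, so $T$ thresholds form a compression scheme of size $T$. Sample-compressed PAC-Bayes bounds (Laviolette and Marchand, 2007) then add about $T\log N$ to the divergence. The resulting rate $\sqrt{T\log N/N}$ is the best earlier bound we know in our setting.

For general schemes of size $T$, a rate of $\sqrt{T\log(N/T)/N}$ is unavoidable (Hanneke and Kontorovich, 2019). The logarithm can be removed for *stable* schemes, whose output does not change when an unselected example is deleted (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). An interior quantile is not stable. Theorem 1 gives a different condition that removes the logarithm.

**Adaptive data analysis.** Description-length bounds for holdout reuse carry the same logarithm (Dwork et al., 2015; Feldman et al., 2019). Our lower bound adapts two known attacks to thresholds. One is the boosting attack of Blum and Hardt (2015). The other is the coin-weighing argument of Erdős and Rényi (1963), which Feldman et al. applied to test sets.

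Our upper bound borrows the entropy telescoping for random walks of Kaimanovich and Vershik (1983) and a truncation device of Nisan (1993). Gribelyuk et al. (2025) establish a related phenomenon by lattice methods: on discrete Gaussian inputs, integer sketches behave like real sketches of comparable dimension.

## 4 Tight Generalization Bounds for Reused Calibration Data

We first specify how the prior may depend on the sample.

**Definition 1 (Calibration query).** A *query of size $d\ge1$* assigns a test to each set $a\subseteq\mathcal Z$ of at most $d$ examples. The test is a Boolean function of the signs, in $\{-,0,+\}$, of at most $3d$ sums $\sum_{i=1}^Nh(z_i)$. The functions $h:\mathcal Z\to\mathbb R$ are arbitrary and may depend on $a$.

We require that for every sample in $\mathcal Z^N$, including samples with repetitions, at most one subset of the sample passes its test. The query returns that subset, and *fails* if there is none.

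An ICP threshold is a query of size one that never fails. Order examples by score, breaking ties by a fixed order on $\mathcal Z$. The example $a$ attains the threshold exactly when

$$\#\{i:z_i\succ a\}<k\le\#\{i:z_i\succeq a\}.$$

This is a condition on two signs, since constants can be absorbed into $h$.

A *$T$-query procedure* is a possibly randomized algorithm that accesses the sample only through adaptively chosen queries of total size at most $T$. Unless a query fails, it outputs a prior $P$, a score family $s$ and a loss $\ell$. The posterior $Q$ may depend on the sample in any way. For $T\ge1$, put

$$\Gamma=\Gamma(T,N)=\frac{T\log N}{\log\big(2+N/(T\log N)\big)}.$$

Always $\Gamma\ge T$. The order of $\Gamma$ is $T$ for $T\le N^{0.99}$, and it reaches $T\log N$ at $T\approx N/\log N$.

**Theorem 1 (Certificate with a Prior Learned on the Calibration Set).** *There is a universal constant $C$ such that the following holds for every $\mathcal D$, every $T$-query procedure and every $\delta\in(0,1)$. With probability at least $1-\delta$, either a query fails or, simultaneously for all $Q$,*

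$$\mathcal L(Q)\le\mathrm{kl}^{-1}\Big(\hat{\mathcal L}(Q),\ \frac{\mathrm{KL}(Q\|P)+\log(8/\delta)}{N}\Big)+C\sqrt{\frac{\Gamma}{N}}.\tag{3}$$

A data-independent prior is covered by $T=1$. Pinsker's inequality then gives a version of (2) with a universal constant in place of $2\beta L_\tau$ and with no $\log N$. It applies to discontinuous losses such as the number of predicted labels.

The proof is in Appendix A. We first split the outcomes of the procedure into sets defined by linear equations in the empirical measure. We then show that an outcome that overfits becomes more likely when repeated copies of a few random examples are planted in the sample. A single planting distribution works for all outcomes. Since the outcomes are disjoint, those that overfit must have been unlikely.

The next theorem shows that the last term in (3) has the right order.

**Theorem 2 (Lower Bound on Coverage and Efficiency).** *For every $\hat\alpha\in(0,1)$ there are $c>0$ and $T_0$ such that the following holds for all $N,T\ge T_0$. Let $x$ and $y$ be independent and uniform on $[0,1]$. There is a procedure that sees only the values of at most $T$ ICP thresholds at level $\hat\alpha$ and outputs a point mass $P$ for which, with probability at least $3/4$,*

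$$\mathcal L_{\rm cov}(P)\ge\hat\alpha+c\min\{1,\sqrt{\Gamma/N}\}.$$

*Another such procedure gives, with probability at least $3/4$,*

$$\mathcal L_{\rm eff}(P)\ge\hat{\mathcal L}_{\rm eff}(P)+c\min\{1,\sqrt{\Gamma/N}\},$$

*where efficiency is interval length. In both cases the final score is bounded and the length is $1$-Lipschitz in $\tau$.*

At $Q=P$ and fixed $\delta$, the first term of (3) exceeds the empirical loss by $O(N^{-1/2})$. Hence no term of smaller order can replace $\sqrt{\Gamma/N}$ in the range $\Gamma\le N$, even under the regularity assumptions of (2).

## 5 Consequences for Learning Algorithms

### 5.1 A KL budget without a data split

Applying (3) to miscoverage and using the monotonicity of $\mathrm{kl}^{-1}$ gives the following.

**Corollary 1.1 (Constraint on the Posterior).** *Let $P$ come from a $T$-query procedure that never fails. Put $\varepsilon=C\sqrt{\Gamma/N}$ and suppose $\hat\alpha+\varepsilon<\alpha<1$. With probability at least $1-\delta$, every $Q$ satisfying*

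$$\mathrm{KL}(Q\|P)\le N\,\mathrm{kl}(\hat\alpha\,\|\,\alpha-\varepsilon)-\log(8/\delta)$$

*has $\mathcal L_{\rm cov}(Q)\le\alpha$.*

### 5.2 Procedures that are covered

**Conformal training.** Away from ties, $\nabla\tau^*(\theta)$ is the gradient of the score at the example attaining the threshold. Suppose the set-size objective is averaged over a separate pool of unlabeled inputs. A gradient step through the exact quantile then costs one query per parameter draw, whatever the dimension of $\theta$.

**Weighted quantiles.** These are the basic operation of calibration under covariate shift (Tibshirani et al., 2019). For any weight function $w\ge0$, the test

$$\sum_{i:z_i\succ a}w(z_i)<\hat\alpha\sum_iw(z_i)\le\sum_{i:z_i\succeq a}w(z_i)$$

defines a query of size one. No bound on the weights is needed.

**Quantile regression.** Group-conditional methods fit a threshold $\langle b,\phi(x)\rangle$, $b\in\mathbb R^d$, by minimizing the pinball loss of the scores (Jung et al., 2023). For a set $a$ of $d$ examples with linearly independent features, let $b_a$ interpolate their scores. Accept $a$ if no other example has zero residual and $b_a$ is the lexicographically smallest minimizer. At most one set is accepted.

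The first condition is the sign of one count. When it holds, the objective near $b_a$ is a sum of univariate piecewise linear functions of the $d$ residuals at $a$. The second condition is then determined by the signs of $2d$ one-sided derivatives, each of which is a sum over the sample.

This is a query of size $d$. It succeeds whenever the features span $\mathbb R^d$ and no fit interpolates $d+1$ distinct examples. Theorem 1 then applies with $T=d$ to any bounded loss chosen after seeing the fit.

## 6 Conclusion

The PAC-Bayes certificates for ICP need neither a smooth loss nor a prior independent of the calibration set. Building the prior from $T$ calibrations costs an additive term of order $\sqrt{\Gamma(T,N)/N}$, and ordinary ICP thresholds already force this cost.

**Limitations.** The constant $C$ from our proof is very large, so (3) settles the rate but is not yet numerically useful. The lower bound fixes $\hat\alpha$ and takes $Q=P$. When $\mathrm{KL}(Q\|P)$ is much larger than $T\log^2N$, a compression bound can be tighter than (3). Our constructions are adversarial, and we do not claim that gradient descent attains them. Soft quantiles fall outside Definition 1, so they may be used for the posterior but not for the prior.

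**Future work.** It remains to find a practical value of $C$ and the sharp dependence on $\hat\alpha$ as $\hat\alpha\to0$.

## Appendix A: Proofs

For $q\in[0,1]$ and $p\ge0$, let

$$\mathrm{kl}_+(q\|p)=\sup_{\lambda\ge0}\{\lambda q-\log(1-p+pe^\lambda)\}.$$

This equals $\mathrm{kl}(q\|p)$ if $q>p$ and zero otherwise. It is jointly convex and nonincreasing in $p$. For $q>p$,

$$\mathrm{kl}(q\|p)=\int_p^q\frac{q-u}{u(1-u)}\,du\ \ge\ \frac{(q-p)^2}{2q(1-p)}.\tag{4}$$

The three lemmas below concern a finite set $\mathcal V$. Call $W\subseteq\mathcal V^N$ *affine* if

$$W=\Big\{(z_1,\dots,z_N):\sum_i\psi(z_i)=v\Big\}$$

for some integer-vector-valued $\psi$ and some $v$. Finite intersections of affine sets are affine. For a list $\pi$ of fewer than $N$ elements of $\mathcal V$, the section $W_\pi=\{u\in\mathcal V^{N-|\pi|}:(\pi,u)\in W\}$ is also affine.

### A.1 From inequalities to equations

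**Lemma 1.** *Let $|\mathcal V|\le N^2$ and $h:\mathcal V\to\mathbb R$. Then $\mathcal V^N$ can be partitioned into at most $N^7$ affine sets, on each of which the sign of $\sum_ih(z_i)$ is constant.*

*Proof.* We first replace $h$ by an integer function $h'$. For each sample, require $\sum_ih'(z_i)$ to be $\ge1$, $=0$ or $\le-1$, according to the sign for $h$. This is a feasible linear system in $M\le N^2$ unknowns, with integer coefficients at most $N$.

A minimal face of its solution set is an affine subspace given by some of the constraints as equalities. Apply Cramer's rule to these and clear the denominator. This gives an integer solution with $|h'|\le M!\,N^M\le2^{3N^3}$.

Put $U_j=\sum_i\lfloor h'(z_i)/2^j\rfloor$ for $0\le j\le3N^3$. The last of these has absolute value at most $N$, and

$$2U_j\le U_{j-1}\le2U_j+N.$$

Hence $U_j>N$ implies $U_{j-1}>N$, and $U_j<-N$ implies $U_{j-1}<-N$. The following affine sets therefore partition $\mathcal V^N$:

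- $\{U_0=u\}$, with $|u|\le N$;
- $\{U_j=u,\ U_{j-1}=u'\}$, with $j\ge1$ and $|u|\le N<|u'|\le3N$.

Each determines the sign of $U_0$. Their number is at most $(2N+1)(1+12N^4)\le N^7$. ∎

### A.2 Planting repeated examples

**Lemma 2.** *There is a universal $\Lambda_0$ with the following property. Let $N\ge\Lambda\ge\Lambda_0$ and $1/\log\Lambda\le\rho\le1$, and put*

$$\Delta=\tfrac1{80}\sqrt{\rho\Lambda\log\Lambda}.$$

*There is a random integer $J\in[\Delta/8,22\Delta]$, whose law depends only on $(N,\Lambda,\rho)$, for which the following holds.*

*Let $\mu$ be a distribution on $\mathcal V$, and let $W$ be affine with $\mu^N(W)\ge e^{-N/\Lambda}$. Let $F\subseteq\mathcal V$ have $q=\mu(F)\ge\rho$, and suppose every sequence in $W$ has exactly $qN$ entries in $F$. If $\pi$ consists of $J$ copies of one independent draw from $\mu(\cdot\mid F)$, then*

$$\mathbb E\,\mu^{N-J}(W_\pi)\ge\tfrac12\,\mu^N(W).$$

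*Proof.* Discard the points of $\mu$-measure zero and put $H=N/\Lambda\ge1$. Let $(\psi,v)$ define $W$, and let $f_n$ be the probability mass function of a sum of $n$ independent copies of $\psi(Z)$, $Z\sim\mu$. We must show that

$$\mathbb E_{\zeta\sim\mu}\,\mathbb E_J\big[\mathbf 1_F(\zeta)\,a_J(\zeta)\big]\ge\frac q2,\qquad\text{where}\quad a_j(\zeta)=\frac{f_{N-j}(v-j\psi(\zeta))}{f_N(v)}.$$

Throughout, $\Lambda_0$ is taken large enough.

*Step 1: information at each scale.* Let $(Z_1,\dots,Z_N)$ have law $\mu^N(\cdot\mid W)$, which is exchangeable. Under $\mathbb P_0$, let $\zeta\sim\mu$ be independent of it. Under $\mathbb P_1$, let $\zeta=Z_1$. For nonempty $I\subseteq[N]$ define

$$S_I=\sum_{i\in I}\psi(Z_i),\qquad r_I=\frac{f_{|I|-1}(S_I-\psi(\zeta))}{f_{|I|}(S_I)}.$$

Given the entries outside $I$, those in $I$ are i.i.d. conditioned on their sum. So $r_{[n]}$ is the density $d\mathbb P_1/d\mathbb P_0$ on $\mathcal G_n=\sigma(\zeta,Z_{n+1},\dots,Z_N)$. The relative entropy on $\mathcal G_n$ is

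$$e_n=\mathbb E_1\log r_{[n]}=\mathbb E_0\,\varphi(r_{[n]}),\qquad\varphi(r)=r\log r-r+1.$$

It is nonnegative, and nonincreasing in $n$ by data processing. By exchangeability,

$$e_n=\mathbb E\log f_{n-1}(S_{[n-1]})-\mathbb E\log f_n(S_{[n]}).$$

Therefore

$$\sum_{n=1}^Ne_n=-\log f_N(v)\le H,\qquad e_n\le H/n.\tag{5}$$

*Step 2: removing large likelihood ratios.* Fix an integer $n\in[H\Lambda^{0.35},H\Lambda^{0.45}]$. Put $n'=2n+1$, $m=\lceil\Lambda^{0.3}\rceil$ and $N_0=\lceil N/2\rceil$.

Split $\{2,\dots,n'\}$ into sets $I_1,I_2$ of size $n$. Choose disjoint sets $I_3,\dots,I_{m+2}$ of size $n$ in $\{N_0+1,\dots,N\}$, which is possible because $mn\le2N\Lambda^{-1/4}$. Define

$$Y_i=\frac{f_{n+1}(S_{I_i}+\psi(\zeta))}{f_n(S_{I_i})},\qquad G=\{Y_i\ge\tfrac12\text{ for all }i\ge3\}\in\mathcal G_{N_0}.$$

Under $\mathbb P_1$, the $Y_i$ are exchangeable and $Y_i=1/r_{I_i\cup\{1\}}$. Since $r\le6\varphi(r)$ for $r>2$,

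$$\mathbb P_1(G^c)\le m\,\mathbb P_1(r_{[n+1]}>2)\le6me_{n+1}\le12\Lambda^{-0.05}.\tag{6}$$

Write $u=S_{I_1\cup I_2}$. For $i=1,2$,

$$\mathbb E_1[Y_i\mid\mathcal G_{n'}]=\sum_{a:f_n(a)>0}\frac{f_{n+1}(a+\psi(\zeta))\,f_n(u-a)}{f_{2n}(u)}\le\frac{f_{n'}(u+\psi(\zeta))}{f_{2n}(u)}=\frac1{r_{[n']}}.$$

On $\{r_{[n']}>8\}$, Markov's inequality shows that $Y_1$ and $Y_2$ are both below $1/2$ with conditional probability at least $1/2$. Exchangeability now gives

$$\mathbb P_1(r_{[n']}>8,\ G)\le2\,\mathbb P_1\big(\{i:Y_i<\tfrac12\}=\{1,2\}\big)\le2\binom{m+2}{2}^{-1}\le4\Lambda^{-0.6}.\tag{7}$$

Let $E=\{\zeta\in F\}\cap G$ and $E'=\{\zeta\in F\}\setminus G$. Both events lie in $\mathcal G_{N_0}$, where the relative entropy is at most $2/\Lambda$. By (4) and (6),

$$\mathbb P_1(E')-\mathbb P_0(E')\le\sqrt{4\,\mathbb P_1(E')/\Lambda}\le7\Lambda^{-0.525}.$$

By Pinsker's inequality and (6), $\mathbb P_0(E')\le13\Lambda^{-0.05}$. The event $\{\zeta\in F\}$ has probability $q$ under both laws, so

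$$\mathbb P_0(E)\ge q-13\Lambda^{-0.05},\qquad\mathbb P_1(E)-\mathbb P_0(E)\ge-7\Lambda^{-0.525}.\tag{8}$$

*Step 3: planting in separate blocks.* Let $B=\lfloor N_0/n'\rfloor\ge N/(4n')$. Choose disjoint blocks $K_1=[n'],K_2,\dots,K_B$ of size $n'$ in $[N_0]$, and put $\xi_b=\min(r_{K_b},8)-1$.

For each $b$, exchangeability, (7) and (8) give

$$\mathbb E_0[\xi_b\mathbf 1_E]\ge\mathbb P_1(E)-\mathbb P_0(E)-\mathbb P_1(r_{[n']}>8,\ G)\ge-11\Lambda^{-0.525}.$$

Also $\mathbb E_0\xi_b^2\le16e_{n'}$, because $\varphi''\ge1/8$ on $(0,8]$ and $\varphi$ is increasing beyond $8$.

Put $t=\Delta/B$. Then $t\le1/2$, since $B\ge\Lambda^{0.55}/12$. Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and then $e^u\ge1+u$, we obtain

$$\begin{aligned}\mathbb E_0\Big[\mathbf 1_E\prod_b(1+t\xi_b)\Big]&\ge\mathbb P_0(E)+t\sum_b\mathbb E_0[\xi_b\mathbf 1_E]-t^2\sum_b\mathbb E_0\xi_b^2\\&\ge q-\frac{64\Delta^2n'e_{n'}}N-O(\Lambda^{-0.02}).\end{aligned}\tag{9}$$

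Let $\mathcal A$ contain each block independently with probability $t$. Then

$$\prod_b(1+t\xi_b)=\mathbb E_{\mathcal A}\prod_{b\in\mathcal A}\min(r_{K_b},8).$$

For a fixed $\mathcal A$ of size $j$, summing over the values $u_b$ of the block sums gives

$$\mathbb E_0\Big[\prod_{b\in\mathcal A}r_{K_b}\,\Big|\,\zeta\Big]\le\frac1{f_N(v)}\sum_{(u_b)}f_{N-jn'}\Big(v-\sum_bu_b\Big)\prod_bf_{n'-1}(u_b-\psi(\zeta))=a_j(\zeta).$$

Sets with $|\mathcal A|\notin[\Delta/8,22\Delta]$ contribute at most

$$2^{-22\Delta}\,\mathbb E\,16^{|\mathcal A|}+16^{\Delta/8}\,\mathbb E\,2^{-|\mathcal A|}\le2^{-22\Delta}e^{15\Delta}+16^{\Delta/8}e^{-\Delta/2}\le2e^{-\Delta/7}.$$

Let $J=|\mathcal A|$ when this lies in $[\Delta/8,22\Delta]$, and $J=\lceil\Delta\rceil$ otherwise. Since $\Delta\ge\sqrt\Lambda/80$, the last line of (9) is also a lower bound for $\mathbb E[\mathbf 1_F(\zeta)a_J(\zeta)]$.

*Step 4: choosing the scale.* Draw $n$ from its range with probability proportional to $1/n'$. The normalizing sum is $(0.05+o(1))\log\Lambda\ge(\log\Lambda)/25$, uniformly in $H\ge1$. By (5), the mean of $n'e_{n'}$ is at most $25H/\log\Lambda$. Hence

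$$\mathbb E[\mathbf 1_F(\zeta)a_J(\zeta)]\ge q-\frac{1600\Delta^2}{\Lambda\log\Lambda}-O(\Lambda^{-0.02})=q-\frac\rho4-O(\Lambda^{-0.02})\ge\frac q2.$$

The last step uses $q\ge\rho\ge1/\log\Lambda$. The law of $J$ involves only $N$, $\Lambda$ and $\rho$. ∎

### A.3 An exponential moment for disjoint affine sets

**Lemma 3.** *There is a universal $C_0$ with the following property. Let $H\ge\log N$, and let $\mathcal W$ be a family of at most $e^H$ disjoint affine subsets of $\mathcal V^N$. For each $W\in\mathcal W$, let $F_W\subseteq\mathcal V$ contain the same fraction $q_W$ of the entries of every sequence in $W$. Then, for every distribution $\mu$,*

$$\sum_{W\in\mathcal W}\mu^N(W)\,e^{N\mathrm{kl}_+(q_W\|\mu(F_W)+\varepsilon)}\le3,\qquad\text{where}\quad\varepsilon=C_0\sqrt{\frac{H}{N\log(2+N/H)}}.$$

*Proof.* Ignore sets of probability zero. For a given $W$, write $F=F_W$, $q=q_W$, $p=\mu(F)$ and $g=q-p$. The sets with $g\le\varepsilon$ contribute at most $1$ in total. We construct one sub-probability measure $\nu$ on $\mathcal V^N$ such that every other set contributes at most $\nu(W)+e^{-H}$. The lemma then follows by disjointness.

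*Step 1: tilting.* Fix $W$ with $g>\varepsilon$, so that $0<p<1$. Put

$$\mu_s=s\,\mu(\cdot\mid F)+(1-s)\,\mu(\cdot\mid F^c),\qquad V=\mu_q^N(W)=\mu^N(W)\,e^{N\mathrm{kl}(q\|p)}.$$

By convexity, $\mathrm{kl}_+(q\|p+\varepsilon)\le(1-\varepsilon/g)\,\mathrm{kl}(q\|p)$. By (4), the contribution of $W$ is therefore at most $Ve^{-A}$, where

$$A=\frac{N\varepsilon g}{2q(1-p)}.$$

Since $V\le1$, we may assume $A<H$.

Let $\Lambda=N/(2H)$ and $L=\log(2+N/H)$. Note that $L\le\log N\le H$. From $g>\varepsilon$ we get

$$H>A\ge\frac{C_0^2H}{2qL}\ge\frac{C_0^2}{2q}.\tag{10}$$

Thus $qL>C_0^2/2$. For large $C_0$, this implies $\Lambda\ge\Lambda_0$, $L\le2\log\Lambda$ and $q\ge4/\log\Lambda$. The inequality $A<H$ also gives

$$\frac g{q(1-p)}<\frac2{C_0}\sqrt{\frac{HL}N}\le\frac12.$$

Hence $p\ge q/2$ and $b:=Ng/(1-p)\le N/2$. Choose $j\ge1$ with $\rho=2^{-j}\in(p/2,p]$. Then $\rho\ge q/4\ge1/\log\Lambda$. Let $\Delta$ be as in Lemma 2.

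*Step 2: planting until the excess is gone.* Start with an empty list $\pi$. While $|\pi|<b$, append $J$ copies of a fresh draw from $\mu(\cdot\mid F)$, where $J$ is given by Lemma 2 with parameters $(N-|\pi|,\Lambda,\rho)$. The process stops within $R=\lceil8b/\Delta\rceil$ rounds, and always $|\pi|\le N/2+22\Delta<N$.

Sequences in $W_\pi$ have a fraction

$$q_\pi=\frac{Nq-|\pi|}{N-|\pi|}$$

of their entries in $F$, and $q_\pi>p$ exactly when $|\pi|<b$. Define

$$V(\pi)=\max_{p\le s\le1}\mu_s^{N-|\pi|}(W_\pi).$$

As a function of $s$ this is proportional to a Bernoulli likelihood, so the maximum is attained at $\max(q_\pi,p)$. In particular, $V(\pi)=V$ at the start and $V(\pi)=\mu^{N-|\pi|}(W_\pi)$ at the end.

Suppose $|\pi|<b$ and $V(\pi)\ge e^{-H}$. Since $(N-|\pi|)/\Lambda\ge H$, Lemma 2 applies to $W_\pi$ and $\mu_{q_\pi}$. It shows that the next list $\pi'$ satisfies $\mathbb E[V(\pi')\mid\pi]\ge V(\pi)/2$. In every case, including after the process has stopped, it follows that

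$$\mathbb E[V(\pi')+e^{-H}\mid\pi]\ge\tfrac12\big(V(\pi)+e^{-H}\big).$$

Iterating $R$ times, the final list $\pi$ satisfies

$$V\le2^R\big(\mathbb E\,\mu^{N-|\pi|}(W_\pi)+e^{-H}\big).\tag{11}$$

*Step 3: removing the dependence on $W$.* Define $\nu$ as follows. Choose $i,j\ge1$ with probability $2^{-i-j}$. Run $i$ planting rounds with $\rho=2^{-j}$, drawing each planted example from $\mu$ itself. Fill the remaining positions with i.i.d. draws from $\mu$. Abandon the run if a round would start with $|\pi|>N/2$ or with parameters outside the range of Lemma 2. This measure does not depend on $W$.

Replacing $\mu(\cdot\mid F)$ by $\mu$ costs at most a factor $1/p$ per round. Summing over the stopping round $i\le R$ gives

$$\mathbb E\,\mu^{N-|\pi|}(W_\pi)\le2^j(2/p)^R\,\nu(W).$$

Since $2^j\le2/p$, (11) yields $V\le(2/p)^{3R}\big(\nu(W)+e^{-H}\big)$.

It remains to check that $3R\log(2/p)\le A$. From $\rho\ge q/4$ and $L\le2\log\Lambda$ we have $\varepsilon\Delta\ge C_0\sqrt q/320$. Together with (10), this gives

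$$R\le1+\frac{16qA}{\varepsilon\Delta}\le\frac{5121\sqrt q\,A}{C_0}.$$

Finally, $\sqrt q\log(2/p)\le\sqrt q\log(4/q)\le2$. The required inequality holds once $C_0$ is large. ∎

### A.4 Proof of Theorem 1

Extend the procedure by drawing $\theta\sim P$, querying $\tau^*(\theta)$, and drawing $\upsilon$ uniformly from $[0,1]$. Let

$$F=\{z:\ell(\theta,\tau^*(\theta),z)\le\upsilon\},$$

and let $q$ be the fraction of the sample in $F$. Fix all random seeds, so that $F$ is a function of the answers to queries of total size at most $T+1$. In the expectations below, runs in which a query fails count as zero.

*Finite populations.* Suppose first that the sample is i.i.d. from a distribution $\mu$ on a set $\mathcal V$ of at most $N^2$ examples. A query of size $d$ has at most $N^{3d}$ possible answers $a$. Whether $a$ is returned depends on the signs of at most $4d$ sums: those in its test, and the multiplicities of the elements of $a$.

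By Lemma 1, the samples that return $a$ form a disjoint union of at most $N^{28d}$ affine sets. Sets belonging to different answers are disjoint by Definition 1. Intersect these sets along the run, and finally split according to the value of $q$.

The successful samples are now partitioned into at most $N^{31(T+1)}(N+1)\le N^{64T}$ affine sets, on each of which $F$ and $q$ are constant. Apply Lemma 3 with $H=64T\log N$. Since $\log(2+u)\le7\log(2+u/64)$, we obtain

$$\mathbb E\,e^{N\mathrm{kl}_+(q\|\mu(F)+\varepsilon_0)}\le3,\qquad\varepsilon_0=C_0\sqrt{448\,\Gamma/N}.\tag{12}$$

*General distributions.* Draw a population of $N^2$ examples from $\mathcal D$, and let $\mu$ be its empirical measure. Draw the sample using $N$ independent uniform indices. Then (12) holds conditionally on the population.

The indices are distinct with probability at least $1/2$. Given this event, the sample has law $\mathcal D^N$ and is independent of the $N^2-N$ unused examples. Given also the sample, Chebyshev's inequality shows that

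$$\mu(F)\le\mathcal D(F)+\frac1N+\frac1{\sqrt N}$$

with probability at least $3/4$. So for a sample from $\mathcal D^N$, with $\varepsilon=\varepsilon_0+2/\sqrt N\le C\sqrt{\Gamma/N}$,

$$\mathbb E\,e^{N\mathrm{kl}_+(q\|\mathcal D(F)+\varepsilon)}\le3\cdot2\cdot\tfrac43=8.$$

*Change of measure.* Average over the seeds. Since $\mathbb E_\upsilon\mathbf 1_F=1-\ell$, Jensen's inequality gives $\mathbb E\,\mathbb E_{\theta\sim P}\,e^{\Phi(\theta)}\le8$, where

$$\Phi(\theta)=N\,\mathrm{kl}_+\big(1-\hat{\mathcal L}(\theta)\,\big\|\,1-\mathcal L(\theta)+\varepsilon\big)$$

and $\theta$ also denotes the point mass at $\theta$. By Markov's inequality, $\mathbb E_{\theta\sim P}\,e^{\Phi}\le8/\delta$ with probability at least $1-\delta$.

The Donsker–Varadhan inequality $\mathbb E_Q\Phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\Phi$ holds for each sample separately, so the dependence of $P$ on the sample causes no difficulty. By convexity, for all $Q$,

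$$N\,\mathrm{kl}_+\big(1-\hat{\mathcal L}(Q)\,\big\|\,1-\mathcal L(Q)+\varepsilon\big)\le\mathrm{KL}(Q\|P)+\log(8/\delta).$$

Either $\mathcal L(Q)-\varepsilon\le\hat{\mathcal L}(Q)$, or the left side equals $N\,\mathrm{kl}(\hat{\mathcal L}(Q)\|\mathcal L(Q)-\varepsilon)$. Both cases give (3). ∎

### A.5 Proof of Theorem 2

Constants may now depend on $\hat\alpha$. Put $\gamma=\min\{1,\sqrt{\Gamma/N}\}$ and $\eta=\min(\hat\alpha,1-\hat\alpha)/2$. For $F\subseteq[0,1]$, let $|F|$ be its measure and $n(F)$ the number of calibration inputs in it.

We will use thresholds of scores that depend only on $x$ to construct a set $F$ with

$$n(F)/N-|F|\ge c\gamma\quad\text{with probability at least }0.9.\tag{13}$$

*From (13) to the theorem.* Output the score $s(x,y)=y-\eta\mathbf 1_F(x)$, and put

$$u_\pm=1-\hat\alpha-\eta\,n(F)/N\pm5/\sqrt N.$$

For large $N$, both values lie in $[0,1-\eta]$. Given the inputs and $F$, the labels are still independent and uniform. The number of scores at most $u_\pm$ therefore has mean $N(1-\hat\alpha)\pm5\sqrt N$ and variance at most $N/4$. By Chebyshev's inequality, $\tau^*\in[u_-,u_+]$ with probability at least $0.96$.

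On this event the prediction set is $[0,\tau^*+\eta\mathbf 1_F(x)]$. Its coverage is

$$\tau^*+\eta|F|\le1-\hat\alpha-\eta\big(n(F)/N-|F|\big)+5/\sqrt N.$$

Since $\gamma\ge\sqrt{T_0/N}$, the first claim follows for large $T_0$. For the second, use $F^c$ in place of $F$. The expected length then exceeds the empirical length by exactly $\eta\big(n(F)/N-|F|\big)$.

It remains to prove (13).

**Case 1: $T\le N^{0.9}$.** Here $\Gamma\le11T$ for large $N$. Split the binary digits of $x$ into independent uniform variables $U_1,\dots,U_T$, and query the threshold $\tau_t$ of each. Let $b(x)=(\mathbf 1\{U_t\ge\tau_t\})_{t\le T}$.

Condition on the thresholds. For a fresh input, $b(x)$ has law $\bigotimes_t\mathrm{Ber}(1-\tau_t)$. Ranks are independent of order statistics, so the sets $\{i:b_t(x_i)=1\}$ are independent uniform $k$-subsets of $[N]$. Each $b(x_i)$ therefore has law $\mathrm{Ber}(k/N)^{\otimes T}$.

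Let $F$ be the set of $x$ for which $b(x)$ is more likely under the second law than under the first. The conditional mean of $n(F)/N-|F|$ is the total variation distance between the two laws.

Kontorovich (2024, Theorem 1) shows that two product measures whose marginal distances form the vector $d$ are at distance at least $0.17\min\{1,\|d\|_2\}$. Here the $d_t=|k/N-(1-\tau_t)|$ are independent, and $1-\tau_t$ has density at most $B(N)=O(\sqrt N)$. So each $d_t$ is at least $c'/\sqrt N$ with probability at least $3/4$. With probability at least $1-4/T$, this holds for at least half of the indices. The conditional mean is then at least $c''\sqrt{T/N}$.

To bound the conditional variance, note that $\mathbf 1_F$ is monotone in each coordinate of $b$. Given $b(x_1)$, the coordinates of $b(x_2)$ are independent with means $(k-b_t(x_1))/(N-1)$. Thus $\mathbb P(x_2\in F\mid b(x_1))$ is monotone in each coordinate in the opposite direction. By Harris's inequality, $\mathbf 1_F(x_1)$ and $\mathbf 1_F(x_2)$ have nonpositive covariance.

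The conditional variance of $n(F)/N$ is therefore at most $1/(4N)$. Chebyshev's inequality gives (13) for large $T_0$.

**Case 2: $T>N^{0.9}$.** By leaving queries unused, we may assume $T\le N/\log N$. This changes $\gamma$ by at most a constant factor and ensures $\Gamma\le N$.

*Finding markers.* Let $M=\lceil N^{2/3}\rceil$. Query the score $-x$ a total of $M$ times, each time lowering it to $-2$ at the inputs already found. The thresholds reveal the order statistics $x_{(k)},\dots,x_{(k+M-1)}$, which we call markers. With probability $1-o(1)$, they all lie in $[\hat\alpha-\eta/2,\hat\alpha+\eta/2]$.

*Reading counts from thresholds.* Put $c_1=\min(\eta,10^{-3})$ and $m=\lfloor c_1\Gamma\rfloor$. Outside the interval above, fix disjoint sets $G_j^+,G_j^-$ for $j\le m$, each of measure $\eta/(2m)$. Fix a further disjoint set $A_0$ of measure $(k-M/2)/N-\eta/2$. These sets fit because $\hat\alpha+3\eta/2<1$.

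For $\sigma\in\{\pm1\}^m$, let $A_\sigma=A_0\cup\bigcup_jG_j^{\sigma_j}$. Its expected count is $k-M/2$. Draw $T-M\ge T/2$ independent uniform vectors $\sigma$. By Hoeffding's inequality, with probability $1-o(1)$ all of them satisfy $k-M<n(A_\sigma)<k$.

For each $\sigma$, query the score that equals $M+1$ on $A_\sigma$, equals $M+1-i$ at the $i$-th marker, and is zero elsewhere. The threshold is attained at marker $k-n(A_\sigma)$. Its value therefore reveals $n(A_\sigma)$ exactly.

*Decoding.* The sets $G_j^\pm$, $A_0$ and the remainder form $2m+2$ bins. Choose any histogram of $N$ points on these bins that agrees with all the answers. Let $d_j=n(G_j^+)-n(G_j^-)$, and let $d_j'$ be the corresponding differences in the chosen histogram.

Each answer equals $\frac12\sum_j\sigma_jd_j$ plus a term that does not depend on $\sigma$. A sum of $r$ nonzero numbers with independent uniform signs takes any given value with probability at most $r^{-1/2}$ (Erdős, 1945). So a fixed histogram with $d_j'\ne d_j$ for at least $\sqrt m$ indices agrees with all the counts with probability at most

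$$m^{-T/8}\le e^{-0.1\,T\log N}.$$

There are at most $(eN/m)^{3m}$ histograms. Put $u=N/(T\log N)\ge1$. Then $N/\Gamma=u\log(2+u)\le(2+u)^2$, and hence

$$3m\log\frac{eN}m\le3c_1\Big(3+\log\frac1{c_1}\Big)\Gamma\log(2+u)\le0.05\,T\log N.$$

By a union bound, with probability $1-o(1)$ the vectors $d$ and $d'$ differ in fewer than $\sqrt m$ coordinates.

*The resulting gap.* Let $\sigma_j'$ be the sign of $d_j'$, taking $+$ at zero, and set $F=\bigcup_jG_j^{\sigma_j'}$. By Cauchy–Schwarz on the coordinates where $d$ and $d'$ differ,

$$n(F)-N|F|\ge\frac12\sum_j|d_j|-m^{1/4}\|d\|_2-\frac12\Big|\,n\Big(\bigcup_j(G_j^+\cup G_j^-)\Big)-\eta N\Big|.$$

Put $\omega=\eta N/m\ge1$. Then $\mathbb Ed_j^2=\omega$ and $\mathbb Ed_j^4\le4\omega^2$, so Hölder's inequality gives $\mathbb E|d_j|\ge\sqrt\omega/2$. Changing one input changes $\sum_j|d_j|$ by at most $2$, so its variance is at most $N$ by the Efron–Stein inequality.

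The last two terms of the display have expectation $O(m^{1/4}\sqrt N)$. Since $m\to\infty$, with probability $1-o(1)$,

$$n(F)/N-|F|\ge\tfrac15\sqrt{\eta m/N}\ge c\gamma.$$

This proves (13) and completes the proof. ∎
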